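# Computable Beliefs in Repeated Games without Purity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nachbar's impossibility theorem for beliefs in two-player discounted repeated games assumes *purity*: every strategy considered possible comes with a pure strategy whose actions it plays with probability bounded away from zero. This paper replaces that assumption. It requires instead that the strategies be computable and that the set of them be closed under randomized polynomial-time subroutine calls. If forecast errors must converge to zero, the impossibility survives at every discount factor, provided some player has no weakly dominant action. If errors may recur, however rarely, it fails. For every computable, nondecreasing, unbounded $g$, I construct such a set, together with computable beliefs that almost surely make at most $g(n)$ errors of any given size in the first $n$ periods, for large $n$. The set contains uniform $\varepsilon$ best responses to these beliefs for all payoffs, all discount factors, and all $\varepsilon>0$.

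KEYWORDS: Bayesian learning, repeated games, computability, grain of truth.

## 1 Introduction.

### 1.1 A statement of the results.

Two players repeat a finite game forever, with discounting and perfect monitoring. Nachbar (2003, 2005) shows that in many such games no set of strategies has all of three properties. The set is *learnable* if players come to forecast its members accurately on a set of dates of density one. It is *consistent* if it contains approximate best responses to the players' beliefs. And it satisfies *CS* if it is closed under relabeling actions and has the purity property above. I ask how far the theorem can be pushed when purity is dropped.

Matching pennies with myopic players shows what purity does. If player 1's strategy is pure, it has an *evil twin*, a strategy for player 2 that runs it and plays the winning reply. A player who learns to forecast her evil twin knows that she is not optimizing. Now suppose that her strategy is a randomizing program. The twin can run it many times and play against the more frequent output. But this reply varies continuously with her probabilities. When she mixes evenly, so does the twin, and then she is optimizing. The twin could calculate her probabilities instead of sampling them, but the calculation may take far more time than he has.

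Call a set of strategies *closed* if it contains whatever a randomized polynomial-time machine can do by sampling its members. For closed sets of computable strategies, the boundary of the impossibility lies exactly between finitely many forecast errors and infinitely many.

- **Theorem 1.** If some player has no weakly dominant action, then at no discount factor is such a set consistent with beliefs whose forecast errors converge to zero on all of its members.
- **Theorem 2.** For every computable, nondecreasing, unbounded $g$, some such set is consistent, for all payoffs and discount factors, with computable beliefs whose squared forecast errors over the first $n$ periods almost surely sum to at most $\log g(n)+O(1)$.

The twin in Theorem 1 stalls for time. He starts a slow calculation of a number that summarizes player 1's behavior. While it runs, he uses her incentives to force that number to evolve almost as a martingale. When the answer arrives, he forces the number to a value incompatible with its mean.

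The beliefs in Theorem 2 must learn strategies that consult those same beliefs at *later* dates, so they cannot be built one period at a time. I let the beliefs hedge, at rare intervals, between two versions of their own future. A topological argument shows that two versions are enough to permit irrevocable commitments, and hence computability.

### 1.2 An application to efficient players.

Example 1 of Nachbar (2003) treats CS as automatic for sets defined by a complexity bound. For randomized polynomial time, however, purity is equivalent to the open conjecture that promise-BPP equals promise-P (Proposition 1). Theorem 1 applies to this set unconditionally. In particular, suppose that a player without a weakly dominant action gives positive probability to every randomized polynomial-time strategy of her opponent. Then, for small $\varepsilon$, none of her own such strategies is a uniform $\varepsilon$ best response.

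Theorem 2 bears on two of Nachbar's remarks. His Remark 1 notes that, under CS, a single long stretch of accurate forecasts suffices for the impossibility. Without purity, accuracy outside an arbitrarily sparse set does not suffice. His Remark 4 reports no interesting example separating purity from the nonuniform version in Nachbar (1997). The sets in Theorem 2 are computable examples that satisfy the nonuniform version and the rest of CS, and for which the conclusion is false.

### 1.3 Other relevant literature.

The closest positive results use the reflective oracles of Fallenstein, Taylor, and Christiano (2015). Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) obtain a learnable and consistent set, and the latter paper points out that it violates purity. Their set contains all computable strategies, exact best responses, and a grain of truth. But it also contains strategies that are computable only in the limit. Theorem 2 achieves computability with a smaller set, $\varepsilon$ best responses, and a grain of truth that decays arbitrarily slowly. Theorem 1 shows that, for closed sets and absent weak dominance, some decay is unavoidable.

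Garrabrant et al. (2016) compute self-referential forecasts by successive applications of Brouwer's theorem. Their adversaries read past and present forecasts, but not future ones. Norman (2022) escapes the impossibility by requiring learning only for optimal play. Here it is required for every member of the set.

On the negative side, the diagonal argument goes back at least to Dawid (1985). Nachbar (1997, Proposition 5) treats all Turing-implementable strategies at small discount factors, a setting in which the twin has unlimited time. Waiting for a slow computation is the delayed diagonalization of Žák (1983); see Watson (2014) for samplers. Those arguments refute a machine that is correct on every input, whereas a learner need only be eventually correct along almost every path. Using incentives to impose an equation on mixed actions follows Daskalakis, Goldberg, and Papadimitriou (2009). The covering argument behind Theorem 2 is of Lusternik–Schnirelmann type, and homologically essential projections are familiar from Mertens (1989).

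## 2 Repeated Games.

### 2.1 Histories, strategies, and payoffs.

The action sets $A_1,A_2$ are finite, each with at least two elements, and $A=A_1\times A_2$. Stage payoffs $u_i$ are extended to mixed actions. Let $U=\max_a|u_1(a)|$, and let $m_1$ be player 1's minmax payoff. An action is *weakly dominant* if it is a best response to every opposing action. Total variation distance is written $\|\cdot\|$.

A history $h$ is a finite sequence in $A$, of length $|h|$. A path $z$ is an infinite one. Their initial segments of length $n$ are $h|n$ and $z|n$. A behavior strategy $\sigma_i$ maps histories to $\Delta(A_i)$, and $\sigma_{ih}$ is its continuation after $h$. A profile $\sigma$ induces a measure $\mu_\sigma$ on paths and payoffs
$$V_i(\sigma)=\mathbb E_{\mu_\sigma}\sum_{n\ge1}\delta^{n-1}u_i(z_n),\qquad \delta\in[0,1).$$
For $h=(a^1,\dots,a^n)$, let
$$\sigma_i[h]=\prod_{k=0}^{n-1}\sigma_i(h|k)(a_i^{k+1}).$$

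### 2.2 Computable strategies and samplers.

A strategy is *computable* if an algorithm, given $h$ and $k$, returns a rational vector within $2^{-k}$ of $\sigma_i(h)$.

A *sampler* for player $i$ is a Turing machine with fair coins that takes a history $h$ and outputs an action in $A_i$. With access to a profile $\sigma$, it may write down any player $j$ and history $h'$ and receive an independent draw from $\sigma_j(h')$. It must halt in time polynomial in $|h|$, whatever the coins and draws.

Let $\mathcal P_i(\sigma)$ be the set of behavior strategies so generated, and let $\mathcal P(\sigma)=\mathcal P_1(\sigma)\times\mathcal P_2(\sigma)$. Samplers that request no draws generate $\mathcal P^0$, the randomized polynomial-time profiles. If $\sigma$ is computable, so is every member of $\mathcal P(\sigma)$.

## 3 Beliefs, Optimization, and Learning.

The concepts in this section are those of Nachbar (2003), stated for player 1. Her *belief* $\beta_2$ is a distribution over player 2's strategies. By Kuhn's theorem it has an outcome-equivalent behavior strategy $\sigma_2^\beta$.

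**Definition 1.** $\sigma_1$ is a *uniform $\varepsilon$ best response* to $\beta_2$ iff, at every $h$ with positive probability under $(\sigma_1,\sigma_2^\beta)$,
$$V_1(\sigma_{1h},\sigma_{2h}^\beta)+\varepsilon\ge\max_{\sigma_1'}V_1(\sigma_1',\sigma_{2h}^\beta).$$

Her forecast error against $\sigma_2$ is $\mathrm{err}(h)=\|\sigma_2(h)-\sigma_2^\beta(h)\|$.

**Definition 2.** Player 1 *predicts* the path of $\sigma$ iff

1. every history with positive probability under $\sigma$ has positive probability under $(\sigma_1,\sigma_2^\beta)$, and
2. $\mathrm{err}(z|n)\to0$ for $\mu_\sigma$ almost every $z$.

She *weakly predicts* it iff (1) holds and, for each $\eta>0$, the set $\{n:\mathrm{err}(z|n)\ge\eta\}$ almost surely has density zero.

## 4 Consistency, Learnability, and Closure.

Throughout, $\hat\Sigma=\hat\Sigma_1\times\hat\Sigma_2$ is a nonempty set of profiles.

### 4.1 Learnability and consistency.

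**Definition 3.** Given beliefs, $\hat\Sigma$ is *predictable* iff both players predict the path of every $\sigma\in\hat\Sigma$. It is *learnable* iff both weakly predict every such path. It is *consistent* iff, for each $\varepsilon>0$, each player $i$ has a uniform $\varepsilon$ best response in $\hat\Sigma_i$.

If beliefs give positive probability to every member of each $\hat\Sigma_i$, then $\hat\Sigma$ is predictable (Kalai and Lehrer, 1993).

### 4.2 Closure and purity.

**Definition 4.** $\hat\Sigma$ is *closed* iff $\mathcal P(\sigma)\subset\hat\Sigma$ for every $\sigma\in\hat\Sigma$.

Samplers compose, so $\mathcal P^0$ and every $\mathcal P(\sigma)$ are closed. A sampler can take one draw and relabel it. Closure therefore implies Nachbar's symmetry condition and the second conditions of his weak caution and CS. The remaining condition of CS is the following.

**Definition 5.** $\hat\Sigma$ satisfies *purity* iff there is a $\xi>0$ such that, for each $i$ and $\sigma_i\in\hat\Sigma_i$, some pure $s_i\in\hat\Sigma_i$ has $\sigma_i(h)(s_i(h))>\xi$ for all $h$. It satisfies *weak purity* iff this holds with $\xi=0$.

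**Proposition 1.** *$\mathcal P^0$ satisfies purity iff promise-BPP equals promise-P.*

*Proof.* Suppose the classes are equal, and let $\sigma_i\in\mathcal P^0_i$. Distinguishing $\sigma_i(h)(a)\ge1/|A_i|$ from $\sigma_i(h)(a)\le1/(2|A_i|)$ is a promise-BPP problem. Run a deterministic polynomial-time algorithm for it, and play the first action accepted. This gives purity with $\xi=1/(2|A|)$.

Conversely, assume purity. Encode the instances of a promise-BPP problem as histories and its two answers as actions. Repetition gives a strategy that errs with probability below $\xi$ on promised instances. The associated pure strategy never errs on them. Its sampler has the same output for all coin tosses, so fixing the coins gives a deterministic algorithm. ■

## 5 Impossibility.

### 5.1 The result and the stalling twin.

**Theorem 1.** *Suppose that player 1 has no weakly dominant action. There is an $\varepsilon_0>0$, depending only on $u_1$, such that the following holds. For every $\delta\in[0,1)$ and every computable $\sigma_1$, some sampler with access to $\sigma_1$ generates a strategy $\sigma_2$ such that $\sigma_1$ is not a uniform $\varepsilon_0$ best response to any belief under which player 1 predicts the path of $(\sigma_1,\sigma_2)$.*

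*Consequently, whatever the beliefs, no closed set of computable strategies is both predictable and consistent.*

The beliefs need not be computable, and the twin has no access to them. I now construct the twin.

**Two mixed actions.** Write
$$r(\alpha_1,\alpha_2)=\max_{a_1}u_1(a_1,\alpha_2)-u_1(\alpha_1,\alpha_2).$$
Choose a fully mixed $\alpha^1\in\Delta(A_2)$, with dyadic probabilities, against which no two actions with different payoff rows tie. Let $S$ be the set of best responses to $\alpha^1$. Its members have identical rows and are not weakly dominant. Hence they are all strictly suboptimal against some fully mixed dyadic $\alpha^0$. For some $c>0$ and all $\alpha_1$, therefore,
$$r(\alpha_1,\alpha^1)\ge c\,(1-\alpha_1(S)),\qquad r(\alpha_1,\alpha^0)\ge c\,\alpha_1(S).\tag{1}$$
Set $\varepsilon_0=c/16$. Fix $b^*\in A_2$ and let $\kappa=\min\{\alpha^0(b^*),\alpha^1(b^*)\}>0$. Also choose a dyadic $\alpha^m$ with
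$$\max_{a_1}u_1(a_1,\alpha^m)\le m_1+(1-\delta)c/32.$$

**Tests.** A *test of level* $j\ge0$ is a history of length $t_j=2^{2^j}$. Its *children* are the tests of level $j+1$ that extend it. The twin plays $\alpha^m$ at every history that is not a test. At tests he plays a mixture of $\alpha^0$ and $\alpha^1$, specified below.

For a test $h$, let $K(h,b)$ be the distribution of the next test when player 1 follows $\sigma_1$ and player 2 plays $b$ and then $\alpha^m$. The actual distribution of the next test is
$$K(h)=\sum_b\sigma_2(h)(b)K(h,b)\ \ge\ \kappa K(h,b^*).\tag{2}$$
Define
$$\varphi(h)=\min\{1,\max\{0,\,2\sigma_1(h)(S)-\tfrac12\}\},\qquad Z(h)=\mathbb E_{K(h,b^*)}\,\varphi.$$
The function $Z$ takes values in $[0,1]$. It is computable and does not depend on the twin's play at tests. By approximating it to within $1/10$, a deterministic algorithm finds a bit $d(h)$ with
$$|Z(h)-d(h)|\ge2/5.\tag{3}$$
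Call this the *slow algorithm*. No bound on its running time is assumed.

**Phases and targets.** Along a path, let $h_j$ be the test of level $j$. The first phase opens at level 0. A phase that opens at level $j_0$ closes at the first level $j_1\ge j_0$ such that the slow algorithm halts on $h_{j_0}$ within $t_{j_1}$ steps. The next phase opens at level $j_1+1$. The *targets* in the phase are
$$Y(h_j)=\begin{cases}\mathbb E_{K(h_j)}Z,& j_0\le j<j_1,\\ d(h_{j_0}),& j=j_1.\end{cases}$$

**Play at tests.** At level 0 the twin plays $\alpha^0$. At a test $h'$ of level $j\ge1$ with parent $h$, he forms estimates $\hat\varphi$ of $\varphi(h')$ and $\hat Y$ of $Y(h)$. He plays $\alpha^1$ if $\hat\varphi<\hat Y$, and $\alpha^0$ otherwise.

Let $N_j=16^{j+1}$. To estimate $\varphi$ at any test, he takes $N_j$ draws from $\sigma_1$ and substitutes the sample frequency of $S$. If $h$ closes its phase, he computes $Y(h)$ exactly. Otherwise, $\hat Y$ is the average of $N_j$ independent runs of the following procedure.

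1. Draw $b$ from $\sigma_2(h)$ by a recursive call.
2. Draw $h''$ from $K(h,b)$, and then $h'''$ from $K(h'',b^*)$.
3. Estimate $\varphi(h''')$.

Recursive calls go only to the parent, so $\sigma_2$ is well defined. The phases through level $j$ can be found in time polynomial in $t_j$, and $|h'''|=t_j^2$. The running time at level $j$ thus satisfies $T_j\le N_jT_{j-1}+N_j^2\,p(t_j)$ for some polynomial $p$. Hence $T_j\le2^{O(j^2)}p(t_j)$. Since $\log_2t_j=2^j$, this is polynomial in $t_j$, and the twin is a sampler.

### 5.2 The proof of Theorem 1.

Call a test $h$ *bad* if $r(\sigma_1(h),\sigma_2(h))>c/8$.

**Lemma 1.** *For all large $j$, if a test $h'$ of level $j$ with parent $h$ is not bad, then $|\varphi(h')-Y(h)|\le2^{-j}$.*

*Proof.* The mean absolute errors of $\hat\varphi$ and $\hat Y$ are at most $N_j^{-1/2}$ and $\frac32N_j^{-1/2}$. Their sum is below $4^{-j}$. By Markov's inequality, the error in $\hat\varphi-\hat Y$ is below $2^{-j}$ with probability at least $1-2^{-j}$.

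If $\varphi(h')<Y(h)-2^{-j}$, then $\|\sigma_2(h')-\alpha^1\|\le2^{-j}$. Also $\varphi(h')<1$, so $\sigma_1(h')(S)<3/4$. If instead $\varphi(h')>Y(h)+2^{-j}$, then $\|\sigma_2(h')-\alpha^0\|\le2^{-j}$ and $\sigma_1(h')(S)>1/4$. In either case (1) gives
$$r(\sigma_1(h'),\sigma_2(h'))\ge c/4-4U2^{-j},$$
so $h'$ is bad when $j$ is large. ■

The next lemma uses the long stretches of $\alpha^m$ to remove the effect of patience. It is proved in the appendix.

**Lemma 2.** *If player 1 predicts the path of $(\sigma_1,\sigma_2)$ and $\sigma_1$ is a uniform $\varepsilon_0$ best response, then almost surely only finitely many tests on the path are bad.*

**Proof of Theorem 1.** Suppose that some belief satisfies the hypotheses of Lemma 2. All probabilities below are under $\mu_\sigma$. Let
$$D_j=2^{-j-1}+\kappa^{-1}\Pr(h_{j+1}\text{ is bad}\mid h_j).$$
Average Lemma 1 over $K(h_j,b^*)$, using (2) to bound the weight of bad children. For all large $j$,
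$$|Z(h_j)-Y(h_j)|\le D_j.\tag{4}$$

Lévy's conditional Borel–Cantelli lemma says that, almost surely, adapted events occur finitely often iff their successive conditional probabilities are summable. By Lemma 2, $\sum_jD_j<\infty$ almost surely. Choose $k$ so that (4) holds for $j\ge k$ and
$$\Pr\Big(\sum_{j\ge k}D_j>\tfrac1{10}\Big)<\tfrac1{10}.\tag{5}$$

Let $j_0$ be the first level at or after $k$ at which a phase opens, and let $j_1$ be the level at which that phase closes. A phase's closing level is determined by its opening test, and each level has finitely many tests. So $j_0$ and $j_1$ are bounded stopping times. For $j\ge j_0$, put
$$W_j=|Z(h_j)-d(h_{j_0})|.$$
Let $\tau$ be the first $j\ge j_0$ at which either $j=j_1$ or $D_{j_0}+\dots+D_j>1/10$.

According to the value of $d(h_{j_0})$, $W_j$ is either $Z(h_j)$ throughout or $1-Z(h_j)$ throughout. For $j_0\le j<\tau$, the target is $Y(h_j)=\mathbb E[Z(h_{j+1})\mid h_j]$. Thus (4) gives
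$$\mathbb E[W_{j+1}\mid h_j]\ge W_j-D_j.$$
These $D_j$ sum to at most $1/10$. Optional stopping and (3) yield $\mathbb EW_\tau\ge3/10$.

Outside the event in (5), however, $\tau=j_1$, and then (4) gives $W_\tau\le D_{j_1}\le1/10$. Since $W_\tau\le1$ always, $\mathbb EW_\tau\le2/10$, a contradiction.

For the last assertion, a closed set contains the twin of each computable $\sigma_1\in\hat\Sigma_1$. ■

## 6 Possibility.

### 6.1 The result.

**Theorem 2.** *Fix $A_1$, $A_2$, and a computable, nondecreasing, unbounded $g:\{0,1,\dots\}\to\{1,2,\dots\}$. There is a computable, fully mixed profile $q$ such that the following hold for $\hat\Sigma=\mathcal P(q)$ and the beliefs $\sigma_i^\beta=q_i$.*

1. *$\hat\Sigma$ is closed, consists of computable strategies, contains $\mathcal P^0$ and $q$, and satisfies weak purity.*
2. *For each $\sigma_i\in\hat\Sigma_i$ there is a $w>0$ such that, for every history $h$,*
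$$q_i[h]\ge\frac{w}{g(|h|)}\,\sigma_i[h].$$
3. *For each $\sigma_i\in\hat\Sigma_i$ and any strategy of the other player, almost every path $z$ has a finite $C(z)$ such that, for all $n$,*
$$\sum_{k<n}\|\sigma_i(z|k)-q_i(z|k)\|^2\le\log g(n)+C(z).$$
4. *$\hat\Sigma$ is learnable, and it is consistent for all $u_1,u_2$ and all $\delta\in[0,1)$.*

By part 3, for each $\eta>0$ the number of errors of size at least $\eta$ in the first $n$ periods is eventually below $g(n)$. The requirement that $g$ be unbounded is sharp. With $g$ bounded, part 3 would make $\hat\Sigma$ predictable, contrary to Theorem 1.

### 6.2 The proof of Theorem 2.

The main step is a selection principle for infinite systems of constraints, each of which looks one stage ahead. Its hypothesis says that the present stage can accommodate any *two* values of the next stage. Interiors and boundaries of polytopes are taken relative to their affine hulls. The proof is in the appendix.

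**Lemma 3.** *Let $X_0,X_1,\dots$ be rational convex polytopes of positive dimension. Let $C_j\subset X_0\times\dots\times X_{j+1}$ be defined by finitely many strict polynomial inequalities with rational coefficients. Assume that these data are computable from $j$. Suppose there are continuous maps*
$$f_j:(X_0\times\dots\times X_j)\times X_{j+1}\times X_{j+1}\to\operatorname{int}X_j$$
*such that, for $x=(x_0,\dots,x_j)$,*
$$x_j=f_j(x,y,y')\quad\Longrightarrow\quad(x,y)\in C_j\ \text{ and }\ (x,y')\in C_j.\tag{6}$$
*Then there is a sequence $(x_j)$, computable uniformly in $j$, with $(x_0,\dots,x_{j+1})\in C_j$ for every $j$.*

Consistency comes from a simpler fact.

**Lemma 4.** *For any $q$, $u_1$, $\delta$, and $\varepsilon>0$, the set $\mathcal P_1(q)$ contains a uniform $\varepsilon$ best response to $q_2$. The same holds with the players exchanged.*

*Proof.* Let $Q(h,a_1)$ be the value, against $q_2$, of playing $a_1$ after $h$ and optimally thereafter. Truncating the game after $L$ further periods changes $Q$ by at most $U\delta^L/(1-\delta)$. The truncated value is a continuous function, the same for all $h$, of the finitely many vectors $q_2(h\cdot h')$ with $|h'|<L$.

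Hence a fixed number of draws and a finite lookup table select an action whose expected shortfall from $\max_{a_1}Q(h,a_1)$ is at most $(1-\delta)\varepsilon$, at every $h$. Let $\ell$ be the supremum over histories of this strategy's continuation loss. Then $\ell\le(1-\delta)\varepsilon+\delta\ell$, so $\ell\le\varepsilon$. ■

**Proof of Theorem 2.** Replacing $g(n)$ by $\min\{g(n),n+1\}$, assume that $g(n)\le n+1$.

*A mixture of all samplers.* List player $i$'s samplers effectively, by attaching polynomial clocks and default outputs to all machines. For $k\ge1$, let $\sigma_i^k(q)$ be the strategy generated by sampler $k$ with access to $q$. Let $\bar\sigma_i^k(q)$ mix uniformly in the first $k$ periods and then follow $\sigma_i^k(q)$. Let $\bar\sigma_i^0(q)$ always mix uniformly. The equation
$$\Phi_i(q)[h]=\sum_{k\ge0}2^{-k-1}\,\bar\sigma_i^k(q)[h]$$
defines a fully mixed behavior strategy $\Phi_i(q)$, and
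$$\Phi_i(q)[h]\ge2^{-k-1}|A_i|^{-k}\,\sigma_i^k(q)[h].\tag{7}$$
For $k\ge|h|$ we have $\bar\sigma_i^k(q)[h]=|A_i|^{-|h|}$. Each sampler has a finite computation tree on each input. So $\Phi_i(q)[h]$ is a polynomial with rational coefficients in finitely many coordinates of $q$, and this polynomial can be computed from $h$.

*The constraints.* Computably choose $0=n_0<n_1<\cdots$ so that $g(n_j)\ge3^j$, and so that the polynomials for $|h|\le n_{j+1}$ involve $q$ only at histories shorter than $n_{j+2}$. Let
$$X_j=\prod_{n_j\le|h|<n_{j+1}}\Delta(A_1)\times\Delta(A_2).$$
A profile $q$ is then a sequence $(x_0,x_1,\dots)$ with $x_j\in X_j$. Write $\sigma_i[h]_j$ for the product defining $\sigma_i[h]$ with its first $n_j$ factors omitted. Let $C_j$ require that
$$q_i[h]_j>\tfrac13\,\Phi_i(q)[h]_j\qquad\text{for } i=1,2 \text{ and } n_j<|h|\le n_{j+1}.\tag{8}$$
Here $\Phi_i(q)[h]_j=\Phi_i(q)[h]/\Phi_i(q)[h|n_j]$. Clearing the positive denominators gives strict polynomial inequalities in $x_0,\dots,x_{j+1}$.

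*Hedging.* Given $x=(x_0,\dots,x_j)$ and $y,y'\in X_{j+1}$, put
$$G_i(h)=\tfrac12\Phi_i(x,y)[h]_j+\tfrac12\Phi_i(x,y')[h]_j,\qquad n_j\le|h|\le n_{j+1}.$$
The ratios $G_i(h\cdot a)/G_i(h)$ are positive, depend on $a$ only through $a_i$, and sum to one over $a_i$. They define a point $f_j(x,y,y')\in\operatorname{int}X_j$, continuous in its arguments. If $x_j=f_j(x,y,y')$, then $q_i[h]_j=G_i(h)$, so (8) holds for both $y$ and $y'$. This verifies (6).

Lemma 3 now supplies a computable $q$ that satisfies every instance of (8). In particular, $q$ is fully mixed.

*Part 1.* Only weak purity remains to be shown. Take a sampler for $\sigma_i$, set all its coins to zero, and answer every request with a fixed action of the relevant player. The result is a pure polynomial-time strategy. Because $q$ is fully mixed, each such run has positive probability under the original sampler.

*Part 2.* For $n_j<|h|\le n_{j+1}$, multiplying (8) over blocks gives
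$$q_i[h]\ge3^{-j-1}\Phi_i(q)[h]\ge\frac{\Phi_i(q)[h]}{3g(|h|)}.$$
Combine this with (7).

*Part 3.* This is the standard Hellinger argument. Let
$$\lambda_k=\sum_{a_i}\sqrt{\sigma_i(z|k)(a_i)\,q_i(z|k)(a_i)},\qquad M_n=\sqrt{\frac{q_i[z|n]}{\sigma_i[z|n]}}\ \prod_{k<n}\lambda_k^{-1}.$$
Under $\mu_\sigma$, $M_n$ is a nonnegative martingale and so is almost surely bounded. Also $\|\sigma_i(z|k)-q_i(z|k)\|^2\le1-\lambda_k^2\le-2\log\lambda_k$. The sum in part 3 is therefore at most $2\log M_n+\log(g(n)/w)$.

*Part 4.* Since $g(n)\le n+1$, part 3 shows that errors of any fixed size have density zero. As $q$ is fully mixed, $\hat\Sigma$ is learnable. Lemma 4 gives consistency. ■

*Remark 1.* Polynomial time is not essential to Theorem 2. The proof needs an effective list of always-halting machines that includes the polynomial-time ones and is closed under composition. It applies, for example, to samplers with primitive recursive running times. □

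*Remark 2.* Computability is essential to Theorem 1. The Schauder–Tychonoff theorem gives a fixed point $q=\Phi(q)$, in the manner of a reflective oracle. By (7), it satisfies part 2 with $g\equiv1$, so $\mathcal P(q)$ is predictable and consistent. Theorem 1 implies that no such fixed point is computable. □

## 7 Conclusion

Under CS, the choice between prediction and weak prediction does not affect Nachbar's theorem. When CS is replaced by computability and closure, that choice decides whether the theorem is true. Absent weak dominance, prediction is incompatible with consistency. Any computable, nondecreasing, unbounded allowance of errors is compatible with it.

Two limitations remain. The beliefs in Theorem 2 are found by exhaustive search, and I give no useful bound on the time this takes. And for the particular set $\mathcal P^0$, I have not settled the case of weak prediction without a derandomization hypothesis. Theorem 2 shows that computability and closure alone cannot prove impossibility in that case.

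## Appendix

**Proof of Lemma 2.** Choose $L\ge1$ with $2U\delta^L/(1-\delta)\le c/64$. Let $E_n=\sup_{k\ge n}\mathrm{err}(z|k)$, which decreases to zero almost surely. For each fixed $m$, martingale convergence gives
$$\limsup_n\mathbb E[E_n\mid z|n]\le\lim_n\mathbb E[E_m\mid z|n]=E_m.$$
Hence $\mathbb E[E_n\mid z|n]\to0$ almost surely.

Couple the true and subjective continuations after $z|n$ one period at a time. Their distributions over the next $L$ periods differ in total variation by at most $L\,\mathbb E[E_n\mid z|n]$, which tends to zero.

Now let $h=h_j$ on almost any path, with $j$ large. In the $L-1$ periods following his play at $h$, the twin plays $\alpha^m$. Using the choices of $\alpha^m$ and $L$,
$$V_1(\sigma_{1h},\sigma^\beta_{2h})\le u_1(\sigma_1(h),\sigma_2(h))+\frac{\delta m_1}{1-\delta}+\frac c{32}+\frac c{64}+o(1).$$
Player 1 could instead play a stage best response to $\sigma_2(h)$ and then a mixed maxmin action forever. By the minimax theorem, this has subjective value at least
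$$\max_{a_1}u_1(a_1,\sigma_2(h))+\frac{\delta m_1}{1-\delta}-2U\,\mathrm{err}(h).$$
By condition 1 of Definition 2, uniform optimality applies at $h$. Comparing the two displays,
$$r(\sigma_1(h),\sigma_2(h))\le\frac c{16}+\frac c{32}+\frac c{64}+o(1),$$
which is below $c/8$ for large $j$. ■

**Proof of Lemma 3.** A *polyhedron* means a finite union of simplices with rational vertices. Cohomology has coefficients in $\mathbb Z/2$. I use two standard facts about finite simplicial complexes (Hatcher, 2002, Chapter 3).

- **(K)** A cross product of nonzero relative cohomology classes is nonzero. This is the Künneth formula over a field.
- **(L)** Let $B_\omega$ and $T_\omega$ be finitely many subcomplexes of $T$, with $\bigcup_\omega T_\omega=T$. If each $\theta_\omega\in H^*(T,B_\omega)$ restricts to zero in $H^*(T_\omega,T_\omega\cap B_\omega)$, then the cup product of the $\theta_\omega$ is zero in $H^*(T,\bigcup_\omega B_\omega)$.

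For (L), excision and the exact sequence of a triple lift $\theta_\omega$ to $H^*(T,T_\omega\cup B_\omega)$. The product of the lifts lies in $H^*(T,T)=0$.

*Step 1: certificates.* For a polyhedron $R$ and a coordinate projection $p:R\to X_j$, let
$$[p]\in H^*(R,p^{-1}(\partial X_j))$$
be the pullback of the generator of $H^{\dim X_j}(X_j,\partial X_j)$. A *$J$-certificate* is a polyhedron $R\subset X_0\times\dots\times X_J$ such that

1. every point of $R$ satisfies $C_0,\dots,C_{J-1}$, and
2. the last projection $p:R\to X_J$ has $[p]\ne0$.

A certificate is nonempty, and $X_0$ is a 0-certificate. Being a certificate is decidable. Condition 1 is a sentence in the first-order theory of the reals, which is decidable by Tarski's theorem. For condition 2, take rational triangulations that make $p$ simplicial, and use linear algebra over $\mathbb Z/2$.

**Claim.** *For every $J$-certificate $R$ and every $\eta>0$, there is a $J'$-certificate $R'$, with $J'>J$, whose projection to $X_0\times\dots\times X_J$ lies in $R$ and has diameter below $\eta$.*

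The claim implies the lemma. Start from $X_0$, and at stage $k$ search through all polyhedra for the certificate promised with $\eta=2^{-k}$. Each search ends. The certificates found determine nested, nonempty, compact subsets of $\prod_jX_j$. Their intersection is a single sequence, which satisfies every $C_j$. Vertices of the successive certificates approximate each of its coordinates to any requested accuracy. It remains to prove the claim.

*Step 2: a tree of futures.* For some $D\ge1$, cover $R$ by $2^D$ subpolyhedra $R_\ell$ of diameter below $\eta$, allowing repetitions. Index them by the leaves $\ell\in\{0,1\}^D$ of a binary tree. The nodes of the tree are the binary words $\omega$ of length at most $D$. Let
$$T=R\times\prod_{1\le|\omega|\le D}X_{J+|\omega|}.$$
A point of $T$ consists of some $\rho\in R$ and a value $x_\omega$ at each node other than the root. At the root, let $x_\emptyset$ be the last coordinate of $\rho$. Write
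$$x^\omega=(\rho,x_{\omega|1},\dots,x_\omega)\in X_0\times\dots\times X_{J+|\omega|}$$
for the branch leading to $\omega$, with $x^\emptyset=\rho$.

Let $p_\omega$ be the projection of $T$ onto $x_\omega$, and let $B_\omega=p_\omega^{-1}(\partial X_{J+|\omega|})$. Since $R$ is a certificate, (K) gives
$$\prod_\omega[p_\omega]\ne0\quad\text{in }H^*\Big(T,\bigcup_\omega B_\omega\Big).\tag{9}$$

*Step 3: a cover.* For each node $\omega$ that is not a leaf, define on $T$ the continuous map
$$F_\omega=f_{J+|\omega|}(x^\omega,x_{\omega0},x_{\omega1}),$$
and let $O_\omega$ be the open set on which $p_\omega\ne F_\omega$. Let $O$ be the open set on which every full branch $x^\ell$ satisfies $C_J,\dots,C_{J+D-1}$. By (6), a point lying in no $O_\omega$ lies in $O$. These sets therefore cover $T$.

Triangulate $T$, with rational vertices, so that all the sets $B_\omega$ and $\{\rho\in R_\ell\}$ are subcomplexes. Subdivide until each closed simplex lies in $O$ or in some $O_\omega$. For a node $\omega$ that is not a leaf, let $T_\omega$ be the union of the simplices contained in $O_\omega$. For a leaf $\ell$, let $T_\ell$ be the union of those contained in $O\cap\{\rho\in R_\ell\}$. These subcomplexes, one for each node, cover $T$.

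*Step 4: one leaf survives.* Suppose that $\omega$ is not a leaf. On $T_\omega$, follow the ray from $F_\omega$ through $p_\omega$ to the boundary of $X_{J+|\omega|}$. Because $F_\omega$ is interior and differs from $p_\omega$, this defines a continuous map into the boundary. It agrees with $p_\omega$ on $T_\omega\cap B_\omega$. The straight-line homotopy between the two maps shows that $[p_\omega]$ restricts to zero on $(T_\omega,T_\omega\cap B_\omega)$.

If the same vanishing held at every leaf, (L) would contradict (9). So for some leaf $\ell$, the class $[p_\ell]$ has nonzero restriction to $(T_\ell,T_\ell\cap B_\ell)$.

Let $R'$ be the image of $T_\ell$ under the projection onto the branch $x^\ell$, and let $J'=J+D$. Then $R'$ is a polyhedron whose points satisfy $C_0,\dots,C_{J'-1}$. On $T_\ell$, the map $p_\ell$ factors, as a map of pairs, through the last projection of $R'$. That projection therefore has nonzero class, and $R'$ is a $J'$-certificate. Its first $J+1$ coordinates lie in $R_\ell$, a subset of $R$ of diameter below $\eta$. This proves the claim. ■
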